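\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage[colorlinks=true]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\e}{\mathrm{e}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Ber}{\mathrm{Ber}}
\newcommand{\Rh}{\widehat{R}}
\newcommand{\FPRAS}{\mathsf{FPRAS}}

\title{Subquadratic Counting via Multi-Affine Recursions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the time needed to approximate the partition function of the hardcore model on $n$-vertex graphs of maximum degree $\Delta$. Chen, Chen, Liu and Zhang showed that subquadratic time suffices for fugacity $\lambda<\frac{1}{\Delta-1}$. We give a one-page proof of their theorem, with a better exponent. The algorithm is the Anand--Jerrum recursion with the coins in its top levels replaced by their means. The analysis uses only a geometric series, one inequality for products, and Chebyshev's inequality.

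The same principle gives a short proof of their second result on two-spin systems, which derives subquadratic counting in the uniqueness regime from a perfect marginal sampler. We obtain the same running time without assuming or constructing a sampler.
\end{abstract}

\section{Introduction}

This paper concerns the running time of approximate counting. Given weights $w$ on configurations of $n$ spins, the task is to estimate the partition function $Z=\sum_\sigma w(\sigma)$ within a factor $\e^{\pm\eps}$. Self-reducibility \cite{JVV86} expresses $Z$ through a product of $n$ marginal probabilities, and it is enough to have an unbiased estimator of each one with relative variance $1/N$, where $N=\Theta(n/\eps^2)$. Averaging $N$ samples per marginal costs $\Omega(n^2/\eps^2)$ in total.

Anand, Feng, Freifeld, Guo and Wang \cite{AFFGW25} beat this bound for the hardcore model at small fugacity, and Chen, Chen, Liu and Zhang \cite{CCLZ26} did so in a much wider range. Both works start from a perfect marginal sampler and build a variance reduction scheme on top of it. Since the reduction only looks at two moments, one may ask:
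\begin{quote}\centering
\textit{Can we write down a fast low-variance estimator directly?}
\end{quote}

\subsection{Main Results}

The hardcore model on a graph $G$ gives each independent set $I$ the weight $\lambda^{|I|}$. Our first contribution is a short proof of the main theorem of \cite{CCLZ26}, in the following stronger form.

\begin{theorem}\label{thm:hardcore}
Fix $\Delta\ge3$, $c>1$ and $0\le\lambda\le\frac{1}{c\Delta-1}$. The hardcore partition function on $n$-vertex graphs of maximum degree $\Delta$ has an $\FPRAS$ with expected running time
\[
O\big(n^{1+a}\eps^{-2a}\big),\qquad\text{where } a\coloneqq\frac{\log\Delta}{\log\Delta+2\log c}<1 .
\]
In particular, for each $\lambda<\frac1{\Delta-1}$ the time is $O((n/\eps)^{2-\delta})$ for some $\delta=\delta(\Delta,\lambda)>0$.
\end{theorem}

The last sentence is \cite[Theorem 1.1]{CCLZ26}. The quantitative version there (Corollary 4.7) has $\log c$ in place of $2\log c$.

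Next, \cite[Theorem 1.4]{CCLZ26} proves the following statement under the extra hypothesis that a perfect marginal sampler with constant expected time exists. Such samplers have since been constructed \cite{DT26,LWYZ26}, so here only the proof is new. It replaces both the reduction and the sampler by one recursive procedure.

\begin{theorem}\label{thm:two-spin}
Fix $\Delta\ge3$, $\delta\in(0,1)$, and one of the following systems:
\begin{itemize}
\item a hardcore model with $0<\lambda\le(1-4\delta)\lambda_c(\Delta)$, where $\lambda_c(\Delta)\coloneqq\frac{(\Delta-1)^{\Delta-1}}{(\Delta-2)^\Delta}$;
\item an anti-ferromagnetic two-spin system $(\beta,\gamma,\lambda)$ that is up-to-$\Delta$ unique with gap $\delta$.
\end{itemize}
Its partition function on $n$-vertex graphs of maximum degree $\Delta$ has an $\FPRAS$ with expected running time $O(n^{2-x}\eps^{-2(1-x)})$, where $x\coloneqq\log\frac1{1-\delta}\big/\log\frac{\Delta}{1-\delta}$.
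\end{theorem}

Theorem~\ref{thm:hardcore} is proved in Section~\ref{sec:hardcore}, which needs only Lemma~\ref{lem:product} from the rest of the paper. Theorem~\ref{thm:two-spin} is proved in Section~\ref{sec:two-spin}.

\begin{remark}
The paper \cite{CCLZ26} also treats colorings, hypergraph independent sets, weakly interacting systems and polymer models, each through a sampler specific to the model. We do not revisit these samplers. Section~\ref{sec:general} gives a short substitute for the general step that turns a sampler with a geometric tail into a fast estimator.
\end{remark}

\subsection{Technical Overview}

A function $\Phi$ is \emph{multi-affine} if it is affine in each variable separately. For independent inputs it satisfies
\[
\E[\Phi(X_1,\dots,X_d)]=\Phi(\E X_1,\dots,\E X_d).
\]
Thus a multi-affine recursion for marginals turns independent unbiased estimators at the children into an unbiased estimator at the parent. If one level of recursion multiplies the cost by $d$ and divides the variance by a constant larger than $d$, then variance $1/N$ costs $N^{1-\Omega(1)}$.

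\subsubsection{Replacing Coins by Their Means}

The sampler of Anand and Jerrum \cite{AJ22} rests on an identity $p=1-\theta\prod_{i\le d}p_i$, where $\theta=\frac{\lambda}{1+\lambda}$ and $d\le\Delta$. It realizes the factor $\theta$ as a coin flip. In the top $\ell$ levels we multiply by $\theta$ instead, in the spirit of Rao--Blackwellization. Each such level multiplies the cost by at most $\Delta$ and the variance by at most $\Delta\theta^2$. We gain when $\Delta\theta^2<1/\Delta$, which is exactly the condition $\lambda<\frac1{\Delta-1}$.

\subsubsection{A Multi-Affine Form of the Tree Recursion}

Weitz's recursion \cite{Wei06} contracts in the whole uniqueness regime, but it involves a reciprocal, which creates bias. We remove the reciprocal using
\[
\frac1y=\frac1{\hat y}+\frac{\hat y-y}{\hat y}\cdot\frac1y ,
\]
where $\hat y$ is a deterministic approximation of $y$ with constant accuracy. The right side is multi-affine in the two quantities $y$ and $1/y$, and we estimate them by independent calls. The second call is multiplied by the small factor $\hat y-y$, so it can be crude and cheap. To stop the recursion, a call that needs little accuracy evaluates the correction term only with some probability, and reweights it.

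\subsection{Prior Work}

\paragraph{On Subquadratic Counting}
Evaluating a recursion exactly near the root, with random values below, is the idea of \cite{AFFGW25}, who reached $\lambda=O(\Delta^{-3/2-\zeta})$ for any $\zeta>0$. Their recursion is not multi-affine, so its boundary values are drawn jointly from the Gibbs distribution. For $\lambda<\frac1{\Delta-1}$, \cite{CCLZ26} instead simulate $N$ runs of the Anand--Jerrum sampler in one batch. That proof uses the correctness of the sampler, a cost analysis for randomly splitting batches, and the exact binomial sampler of \cite{FT15}. None of these is an input to Section~\ref{sec:hardcore}.

The two-spin reduction of \cite{CCLZ26} builds an auxiliary graph from the self-avoiding walk tree, and bounds the variance through squared influences and a denoising process. We avoid these steps because our recursive calls are independent. We do take two ideas from that reduction: the squared form of the contraction inequality of Li, Lu and Yin \cite{LLY13}, and the rule of passing a $\frac{1-\delta}{d}$ share of the budget to each of $d$ children.

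\paragraph{On Perfect Marginal Samplers}
Davies and Tan \cite{DT26} gave constant-time samplers for anti-ferromagnetic two-spin systems with rational parameters throughout strict uniqueness. Liu, Wang, Yin and Zhou \cite{LWYZ26} did so for the hardcore and Ising models, among others. Both obtain subquadratic counting by invoking \cite{CCLZ26}. The work \cite{DT26} is the closest to Section~\ref{sec:two-spin}, and we borrow its plan of adding a recursively generated correction to a deterministic local approximation. Their correction is a sign obtained from a random term of a Taylor series, controlled by Cauchy estimates. We do not need bounded outputs, and one algebraic identity takes the place of the series.

\paragraph{On Unbiased Estimation}
Stopping at random and reweighting is known as Russian roulette. It is a classical way to estimate a reciprocal without bias; see \cite{LGASS15} and the references there.

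\section{Preliminaries}

\subsection{Models}

Let $0\le\beta\le\gamma$ with $\gamma>0$ and $\beta\gamma<1$. On a graph with fields $\lambda_u\ge0$, the anti-ferromagnetic two-spin system gives $\sigma\in\{0,1\}^V$ the weight $\beta^{m_1(\sigma)}\gamma^{m_0(\sigma)}\prod_{u}\lambda_u^{\sigma_u}$. Here $m_i(\sigma)$ counts the edges whose two ends have spin $i$, and $0^0=1$. The system $(\beta,\gamma,\lambda)$ has all fields equal to $\lambda>0$. The hardcore model is $(0,1,\lambda)$.

\subsection{Uniqueness}

For $y\ge0$ put
\[
f(y)\coloneqq\frac{\beta y+1}{y+\gamma}=\beta+\frac{1-\beta\gamma}{y+\gamma},
\qquad
h(y)\coloneqq-\frac{yf'(y)}{f(y)}=\frac{(1-\beta\gamma)y}{(\beta y+1)(y+\gamma)} .
\]
The function $f$ is decreasing with range $(\beta,1/\gamma]$, and $0\le h\le1$.

\begin{definition}[\cite{LLY13}]
Let $\hat y_d$ be the fixed point of $F_d(y)\coloneqq\lambda f(y)^d$. The system is \emph{up-to-$\Delta$ unique with gap $\delta$} if $|F_d'(\hat y_d)|=d\,h(\hat y_d)\le1-\delta$ for all integers $1\le d<\Delta$.
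\end{definition}

The first case of Theorem~\ref{thm:two-spin} is a special case of the second. This standard calculation is recalled in Appendix~\ref{app:gap}.

\subsection{Computational tasks}

An $\FPRAS$ takes a graph and $\eps\in(0,1]$, and returns a number in $[\e^{-\eps}Z,\e^{\eps}Z]$ with probability at least $3/4$. The degree bound and model parameters are constants. As in \cite{CCLZ26}, we do not track bit lengths: an arithmetic operation or a biased coin costs one unit. A bound on expected time becomes a worst-case bound by aborting long runs and taking the median of $O(1)$ repetitions.

Every call of a procedure uses fresh randomness. Our recursive calls change the current graph and its fields in $O(\Delta)$ places. We make these changes in global arrays and undo them on return, so passing a graph to a call takes constant time.

\subsection{Reduction from counting to inference}

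\begin{lemma}[folklore]\label{lem:product}
Let $Y_1,\dots,Y_n$ be independent real random variables with positive means and $\Var[Y_j]\le\frac{\eps^2}{32n}\E[Y_j]^2$. With probability at least $3/4$, the product $Y=\prod_jY_j$ is within a factor $\e^{\pm\eps}$ of $\prod_j\E[Y_j]$.
\end{lemma}

\begin{proof}
By independence, $\Var[Y]/\E[Y]^2\le(1+\frac{\eps^2}{32n})^n-1\le\eps^2/16$. Chebyshev's inequality gives $|Y/\E[Y]-1|\le\eps/2$ with probability at least $3/4$, and $\e^{-\eps}\le1-\eps/2\le1+\eps/2\le\e^\eps$.
\end{proof}

\section{Low-variance estimator for the hardcore model}\label{sec:hardcore}

This section proves Theorem~\ref{thm:hardcore}. Put $\theta\coloneqq\frac\lambda{1+\lambda}$, so that the hypothesis reads $\Delta\theta\le1/c<1$.

For an induced subgraph $H$ of $G$ and a vertex $v$ of $H$, let $p(H,v)$ be the probability that $v$ is unoccupied in the hardcore model on $H$. Let $u_1,\dots,u_d$ be the neighbors of $v$ in $H$, and let $H_i\coloneqq H-\{u_1,\dots,u_{i-1}\}$. The vertex $v$ can be occupied only if all its neighbors are unoccupied, and given that event it is occupied with probability $\theta$. By the chain rule,
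\begin{equation}\label{eq:hardcore}
p(H,v)=1-\theta\prod_{i=1}^dp(H_i,u_i).
\end{equation}

\begin{algorithm}[H]
\caption{Estimator for the hardcore model: $\mathrm{HC}(H,v,\ell)$}\label{alg:hardcore}
\KwIn{induced subgraph $H$, vertex $v$ of $H$, integer $\ell\ge0$}
\KwOut{an estimate of $p(H,v)$ in $[0,1]$}
set $W\gets\theta$ if $\ell>0$, and draw $W\sim\Ber(\theta)$ if $\ell=0$\;
\lIf{$W=0$}{\Return $1$}
\lFor{$i=1,\dots,d$}{$X_i\gets\mathrm{HC}(H_i,u_i,\max\{\ell-1,0\})$}
\Return $1-W\prod_{i=1}^dX_i$\;
\end{algorithm}

For $\ell=0$ this is the Anand--Jerrum sampler without its early exit.

\begin{lemma}\label{lem:hardcore}
Algorithm~\ref{alg:hardcore} runs in expected time $O(\Delta^\ell)$. Its output $X$ satisfies
\[
\E[X]=p(H,v)\qquad\text{and}\qquad\Var[X]\le(\Delta\theta^2)^\ell .
\]
\end{lemma}

\begin{proof}
\emph{Runtime.} The expected number of calls at depth $j$ is at most $\Delta^j$ for $j\le\ell$, and at most $\Delta^\ell(\Delta\theta)^{j-\ell}$ for $j\ge\ell$. The sum over $j$ is $O(\Delta^\ell)$. In particular, the algorithm halts almost surely, and all returned values lie in $[0,1]$.

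For both moments we use the telescoping bound
\begin{equation}\label{eq:telescope}
\Big|\prod_ia_i-\prod_ib_i\Big|\le\sum_i|a_i-b_i|\qquad\text{for }a_i,b_i\in[0,1].
\end{equation}

\emph{Mean.} Let $b$ be the largest bias $|\E[X]-p(H,v)|$ over the finitely many inputs $(H,v,\ell')$ with $\ell'\le\ell$. For each such input, independence gives $\E[X]=1-\theta\prod_i\E[X_i]$. Subtracting \eqref{eq:hardcore} and applying \eqref{eq:telescope} yields $b\le\Delta\theta\,b$. Hence $b=0$.

\emph{Variance.} For $\ell=0$ the bound is trivial. For $\ell>0$, independence and \eqref{eq:telescope} give
\[
\Var[X]=\theta^2\Big(\prod_i\E[X_i^2]-\prod_i\E[X_i]^2\Big)\le\theta^2\sum_i\Var[X_i],
\]
and the claim follows by induction on $\ell$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hardcore}]
List the vertices as $v_1,\dots,v_n$ and let $G_j\coloneqq G-\{v_1,\dots,v_{j-1}\}$. The empty set has probability $1/Z=\prod_jp(G_j,v_j)$, and each factor is at least $1-\theta\ge1/2$. Set
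\[
N\coloneqq128n/\eps^2,\qquad\ell\coloneqq\lceil\log N/\log(c^2\Delta)\rceil,\qquad Y_j\coloneqq\mathrm{HC}(G_j,v_j,\ell).
\]
By Lemma~\ref{lem:hardcore}, $Y_j$ is unbiased and $\Var[Y_j]\le(c^2\Delta)^{-\ell}\le1/N\le\frac{\eps^2}{32n}\E[Y_j]^2$. By Lemma~\ref{lem:product}, we may output $1/\prod_jY_j$. The expected time is $O(n\Delta^\ell)=O(nN^a)$.

For the last assertion, any $\lambda<\frac1{\Delta-1}$ satisfies the hypothesis for some $c>1$, and $n^{1+a}\eps^{-2a}\le(n/\eps)^{1+a}$.
\end{proof}

\section{Low-variance estimator for two-spin systems}\label{sec:two-spin}

This section proves Theorem~\ref{thm:two-spin}. Fix $(\beta,\gamma,\lambda)$ that is up-to-$\Delta$ unique with gap $\delta$.

We absorb pinnings into the fields. An \emph{instance} is an induced subgraph $H$ of $G$ in which each field $\lambda_u$ is $\lambda$ times $m_u$ factors from $\{\beta,1/\gamma\}$, where $\deg_H(u)+m_u\le\Delta$. For a rooted instance $s=(H,v)$, let
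\[
R_s\coloneqq\frac{\Pr_H[\sigma_v=1]}{\Pr_H[\sigma_v=0]}\qquad\text{and}\qquad z_s\coloneqq f(R_s).
\]
The ratio is finite because $\gamma>0$. We call $s$ a \emph{node} if $\deg_H(v)+m_v<\Delta$. Theorem~\ref{thm:two-spin} will follow quickly from the next result.

\begin{theorem}\label{thm:inference}
Given a node $s$ and $N\ge1$, one can compute in expected time $O(N^{1-x})$ a real random variable $X$ with $\E[X]=z_s$ and $\Var[X]\le z_s^2/N$.
\end{theorem}

Let $s=(H,v)$ be a rooted instance, and let $u_1,\dots,u_d$ be the neighbors of $v$. The \emph{child} $s_i$ is $H-v$ rooted at $u_i$, with the field of $u_j$ multiplied by $\beta$ for $j<i$ and by $1/\gamma$ for $j>i$. Every child is a node. We use three known facts from the theory of correlation decay. For completeness, Appendix~\ref{app:missing} proves all of them.

\begin{lemma}[tree recursion \cite{Wei06}]\label{lem:recursion}
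Every rooted instance satisfies $R_s=\lambda_v\prod_{i=1}^dz_{s_i}$.
\end{lemma}

\begin{lemma}[contraction \cite{LLY13}, in the squared form of \cite{CCLZ26}]\label{lem:contraction}
Let $(H,v)$ be a node with $d\ge1$ children. If $y_1,\dots,y_d\ge0$ and $y=\lambda_v\prod_if(y_i)$, then $h(y)\sum_ih(y_i)\le\frac{1-\delta}d$.
\end{lemma}

\begin{lemma}[local approximation \cite{Wei06,LLY13}]\label{lem:local}
For each constant $\eta>0$, a deterministic constant-time algorithm computes, given a node $s$, a number $\Rh_s\ge0$ with $|\Rh_s-R_s|\le\eta$.
\end{lemma}

By Lemma~\ref{lem:recursion}, every ratio is at most $R_{\max}\coloneqq\lambda\max\{1,1/\gamma\}^\Delta$, so every $z_s$ lies in $[f(R_{\max}),1/\gamma]$. The fields take finitely many values. Applying the lemma once more, we see that
\begin{equation}\label{eq:bounded}
\text{if $\lambda_v>0$, then $R_s$, $z_s$ and $h(R_s)$ lie between two positive constants.}
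\end{equation}

We now describe the algorithm. Since $f(y)=\beta+\frac{1-\beta\gamma}{y+\gamma}$, Lemma~\ref{lem:recursion} gives the multi-affine recursion
\begin{equation}\label{eq:affine}
z_s=f(\Rh_s)+\Big(\Rh_s-\lambda_v\prod_{i=1}^dz_{s_i}\Big)\cdot\frac{z_s-\beta}{\Rh_s+\gamma}.
\end{equation}
Algorithm~\ref{alg:two-spin} estimates each $z$ on the right by an independent call. It uses two constants. First choose $t\in(0,1)$ so small that
\[
\kappa\coloneqq(1-1/\Delta)^x+\Delta t^{1-x}<1 .
\]
The accuracy $\eta\in(0,1)$ in Lemma~\ref{lem:local} is chosen afterwards, in the variance analysis.

\begin{algorithm}[H]
\caption{Estimator for two-spin systems: $\mathrm{Est}(s,N)$}\label{alg:two-spin}
\KwIn{node $s=(H,v)$ with children $s_1,\dots,s_d$, real budget $N>0$}
\KwOut{an estimate of $z_s$}
\lIf{$d=0$ or $\lambda_v=0$}{\Return $f(\lambda_v)$}
compute $\Rh_s$, and set $q\gets\min\{N,1\}$, $M\gets\max\{N,1\}$, $r\gets\frac{1-\delta}d+t$\;
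with probability $1-q$, \Return $f(\Rh_s)$\;
$X_0\gets\mathrm{Est}(s,tM)$, and $X_i\gets\mathrm{Est}(s_i,rM)$ for $i=1,\dots,d$\;
$U\gets\Rh_s-\lambda_v\prod_{i=1}^dX_i$ and $V\gets(X_0-\beta)/(\Rh_s+\gamma)$\;
\Return $f(\Rh_s)+UV/q$\;
\end{algorithm}

\begin{proof}[Proof of the runtime in Theorem~\ref{thm:inference}]
Give a call with budget $N$ the weight $\min\{N,N^{1-x}\}=qM^{1-x}$. The definition of $x$ says that $(1-\delta)^{1-x}=\Delta^{-x}$. By subadditivity of $y\mapsto y^{1-x}$ and $d<\Delta$, the calls made directly by this call have expected total weight at most
\[
qM^{1-x}\big(t^{1-x}+d\,r^{1-x}\big)\le qM^{1-x}\big((d/\Delta)^x+(d+1)t^{1-x}\big)\le\kappa\cdot qM^{1-x}.
\]
Summing over depths, the whole recursion has expected weight at most $N^{1-x}/(1-\kappa)$. Every recursive call has budget at least $t$, hence weight at least $t$, and does constant work of its own. So the expected time is $O(1+N^{1-x})$, and the recursion is finite almost surely.
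\end{proof}

\begin{proof}[Proof of the mean and variance bounds in Theorem~\ref{thm:inference}]
We show that for every node $s$ and every $N>0$, the output $X$ satisfies
\begin{equation}\label{eq:invariant}
\E[X]=z_s\qquad\text{and}\qquad\Var[X]\le\frac{\eta\,z_s^2\,h(R_s)}{N}.
\end{equation}
This suffices because $\eta,h\le1$. We first check that a call satisfies \eqref{eq:invariant} if its recursive calls do.

If $d=0$ or $\lambda_v=0$, then $R_s=\lambda_v$ and the output is exact. Otherwise write $R,z,h_0$ for $R_s,z_s,h(R_s)$, and $h_i$ for $h(R_{s_i})$. By \eqref{eq:bounded}, the numbers $R,z,h_0$ are $\Theta(1)$. The implied constants below depend only on $\Delta,\beta,\gamma,\lambda,t$, and not on $\eta$, $s$ or $N$.

Independence and \eqref{eq:affine} give $\E[X]=f(\Rh_s)+\E[U]\,\E[V]=z$. For the variance, note that $|\E[U]|\le\eta$ and $\Var[V]=O(\eta/M)$. Moreover,
\begin{align*}
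\Var[U]&\le R^2\Big(\prod_{i=1}^d\Big(1+\frac{\eta h_i}{rM}\Big)-1\Big)=\frac{\eta R^2}M\Big(\frac1r\sum_{i=1}^dh_i+O(\eta)\Big),\\
\E[V^2]&=\Big(\frac{z-\beta}{R+\gamma}\Big)^2+O(\eta)=\Big(\frac{zh_0}R\Big)^2+O(\eta),
\end{align*}
where both fractions in the last line equal $(1-\beta\gamma)/(R+\gamma)^2$. By Lemma~\ref{lem:contraction} and $r-t\le1$,
\[
\frac{h_0}r\sum_{i=1}^dh_i\le\frac{r-t}r\le\frac1{1+t}.
\]
As $U$ and $V$ are independent, it follows that
\[
\Var[UV]=\Var[U]\,\E[V^2]+\E[U]^2\,\Var[V]\le\frac{\eta z^2h_0}M\Big(\frac1{1+t}+O(\eta)\Big).
\]
Finally, $qM=N$, $\frac1q-1\le\frac1N$ and $\E[UV]^2=O(\eta^2)$. Therefore
\[
\Var[X]=\frac{\Var[UV]}q+\Big(\frac1q-1\Big)\E[UV]^2\le\frac{\eta z^2h_0}N\Big(\frac1{1+t}+O(\eta)\Big).
\]
We fix $\eta$ so small that the last bracket is at most $1$. This gives \eqref{eq:invariant}.

The recursion has unbounded depth, so we finish by truncation. Let $X^{(k)}$ be the output when every call at depth $k$ is answered with its exact value. By the step above and induction on $k$, each $X^{(k)}$ satisfies \eqref{eq:invariant}. Using the same coins, $X^{(k)}\to X$ almost surely, because the recursion is finite. The sequence is bounded in $L^2$, so the means converge, and Fatou's lemma gives the variance bound for $X$.
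\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two-spin}]
Let $s=(H,v)$ be a rooted instance with $d$ children. Let $H'$ be the instance $H-v$ with the fields of all neighbors of $v$ multiplied by $1/\gamma$. The configurations with $\sigma_v=0$ have total weight $\gamma^dZ(H')$, so $Z(H)=\gamma^d(1+R_s)Z(H')$. Removing the vertices of $G=(V,E)$ one at a time writes $Z$ as $\gamma^{|E|}$ times $n$ factors of the form $1+R_s$.

Set $N\coloneqq64\Delta n/\eps^2$ and estimate each factor by $Y\coloneqq1+\lambda_v\prod_i\mathrm{Est}(s_i,N)$. By Lemma~\ref{lem:recursion} and Theorem~\ref{thm:inference}, $\E[Y]=1+R_s$ and
\[
\Var[Y]\le R_s^2\big((1+1/N)^\Delta-1\big)\le\frac{2\Delta}N\,\E[Y]^2=\frac{\eps^2}{32n}\,\E[Y]^2 .
\]
So Lemma~\ref{lem:product} applies, and the total expected time is $O(nN^{1-x})$.
\end{proof}

\section{Low-variance estimator from a general sampler}\label{sec:general}

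For colorings and hypergraph independent sets, \cite[Theorem 4.18]{CCLZ26} simulates $N$ runs of a sampler in one batch, in order to form an unbiased estimator of variance at most $1/N$. Ordinary stratified sampling gives such an estimator under the same hypotheses, again with an extra factor $2$ in the exponent's denominator. Enumerating the short executions of a sampler is familiar from derandomization \cite{FGWWY23}.

\begin{proposition}
Fix $D\ge2$, $k\ge0$, $C>0$ and $\alpha\in(0,1)$. Suppose that step $j$ of a sampler has at most $D$ outcomes, whose probabilities are computable from the earlier outcomes in time $O(j^k)$. Suppose also that the number $T$ of steps satisfies $\Pr[T\ge j]\le C\alpha^j$ for all $j$. Then for $N\ge2$, the probability $p$ of any given output has an unbiased estimator with variance at most $1/N$ and expected time $\widetilde O\big(N^{\log D/(\log D+2\log(1/\alpha))}\big)$.
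\end{proposition}

\begin{proof}
Let $\ell\coloneqq\lceil\log N/\log(D/\alpha^2)\rceil$ and $M\coloneqq NC\alpha^\ell$. Enumerate all executions up to step $\ell$. Let $p_0$ be the total probability of those that have halted with the given output. For each unfinished execution, of probability $w>0$, toss $\lceil Mw\rceil$ coins of bias $Mw/\lceil Mw\rceil$, and for each head run an independent continuation to the end. Let $S$ count the continuations with the given output, and return $p_0+S/M$.

The variable $S$ is a sum of independent indicators, and $\E[S]=M(p-p_0)\le MC\alpha^\ell$. So the estimator is unbiased, with variance at most $\E[S]/M^2\le1/N$. The expected time is
\[
O\Big(\ell^kD^\ell+M\sum_{j>\ell}j^k\Pr[T\ge j]\Big)=\widetilde O\big(D^\ell+N\alpha^{2\ell}\big),
\]
which is the stated bound by the choice of $\ell$.
\end{proof}

\appendix
\section{Missing proofs}\label{app:missing}

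The arguments in this appendix are known, and they are needed only for Theorem~\ref{thm:two-spin}.

\subsection{Proof of Lemma~\ref{lem:recursion}}

Let $W_i>0$ be the partition function of $H-v$ with the field of $u_j$ multiplied by $\beta$ for $j\le i$ and by $1/\gamma$ for $j>i$. The configurations of $H$ with $\sigma_v=1$ have total weight $\lambda_vW_d$, and those with $\sigma_v=0$ have total weight $\gamma^dW_0$. Splitting on the spin of $u_i$ gives
\[
\frac{W_i}{\gamma W_{i-1}}=\frac{\beta R_{s_i}+1}{\gamma(R_{s_i}/\gamma+1)}=z_{s_i}.
\]
Multiplying over $i$ proves the lemma. \qed

\subsection{Proof of Lemma~\ref{lem:contraction}}

Following \cite{LLY13}, we first show that for $1\le D<\Delta$ and $y\ge0$,
\begin{equation}\label{eq:univariate}
P(y)\coloneqq D^2h(y)\,h(F_D(y))\le1-\delta .
\end{equation}
Write $\hat y=\hat y_D$. On $(0,\infty)$, the functions
\[
g(y)\coloneqq\frac{yh'(y)}{h(y)}=\frac1{\beta y+1}-\frac y{y+\gamma},
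\qquad
k(y)\coloneqq\frac{g(y)}{h(y)}=\frac{\gamma/y-\beta y}{1-\beta\gamma}
\]
are strictly decreasing and have the same sign. We have
\[
yP'(y)/P(y)=h(y)\,\big[k(y)-D\,g(F_D(y))\big].
\]
The bracket is strictly decreasing. At $\hat y$ it equals $k(\hat y)(1-Dh(\hat y))$, which has the sign of $k(\hat y)$. Since $P$ tends to $0$ at $0$ and $\infty$, it has a maximizer $y_*>0$. With $w\coloneqq F_D(y_*)$, this point satisfies $k(y_*)=Dg(w)$.

If $k(\hat y)=0$, then $y_*=\hat y$ and $P(y_*)\le(1-\delta)^2$. If $k(\hat y)>0$ then $w<\hat y<y_*$, and if $k(\hat y)<0$ then $y_*<\hat y<w$. In both of these cases, $k(w)$ has the sign of $k(\hat y)$ and $|k(w)|\ge|k(\hat y)|$. Because $k(y_*)=Dg(w)$, the number $g(y_*)$ has this sign too, and so $|g(y_*)|\le|g(\hat y)|$. Hence
\[
P(y_*)=D^2\,\frac{g(y_*)\,g(w)}{k(y_*)\,k(w)}=D\,\frac{g(y_*)}{k(w)}\le D\,\frac{g(\hat y)}{k(\hat y)}=Dh(\hat y)\le1-\delta ,
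\]
which proves \eqref{eq:univariate}.

We now symmetrize, as in \cite{LLY13,CCLZ26}. If $\lambda_v=0$, then $h(y)=0$ and the lemma is trivial. Otherwise $y=\lambda\prod_{j=1}^D\zeta_j$ with $D=d+m_v<\Delta$ and all $\zeta_j>0$. Here $\zeta_j=f(y_j)$ for $j\le d$, and $\zeta_j\in\{\beta,1/\gamma\}$ for $j>d$. Their geometric mean lies in $(\beta,1/\gamma]$, so it equals $f(\bar y)$ for some $\bar y\ge0$, and $y=F_D(\bar y)$. The function
\[
\varphi(\zeta)\coloneqq\frac{1+\beta\gamma-\gamma\zeta-\beta/\zeta}{1-\beta\gamma}
\]
satisfies $\varphi\circ f=h$, and $\varphi(\zeta_j)=0$ for $j>d$. The AM--GM inequality, applied to the $\zeta_j$ and to their reciprocals, gives $\sum_ih(y_i)=\sum_j\varphi(\zeta_j)\le Dh(\bar y)$. Therefore $h(y)\sum_ih(y_i)\le P(\bar y)/D\le(1-\delta)/d$. \qed

\subsection{Proof of Lemma~\ref{lem:local}}

Define $R^{(0)}_s\coloneqq0$ and $R^{(L)}_s\coloneqq\lambda_v\prod_if(R^{(L-1)}_{s_i})$. These numbers lie in $[0,R_{\max}]$ and take time $O(\Delta^L)$ to compute. Let $\Psi(y)\coloneqq\int_0^y\sqrt{h(u)}\,\frac{\mathrm du}u$.

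At a node, the map $(y_i)_i\mapsto y=\lambda_v\prod_if(y_i)$ is constant if $d=0$ or $\lambda_v=0$. Otherwise, for positive $y_i$ we have $|\partial\Psi(y)/\partial\Psi(y_i)|=\sqrt{h(y)h(y_i)}$. By Cauchy--Schwarz and Lemma~\ref{lem:contraction}, these derivatives sum to at most $\sqrt{1-\delta}$. So in the coordinates $\Psi$ the map is $\sqrt{1-\delta}$-Lipschitz for the maximum norm, and by continuity this includes the boundary $y_i=0$. Induction on $L$ gives
\[
|\Psi(R^{(L)}_s)-\Psi(R_s)|\le(1-\delta)^{L/2}\,\Psi(R_{\max}).
\]
Since $\Psi'\ge\Psi'(R_{\max})>0$ on $(0,R_{\max}]$, we can take $\Rh_s\coloneqq R^{(L)}_s$ for a large constant $L$. \qed

\subsection{The uniqueness gap of the hardcore model}\label{app:gap}

Let $0<\lambda\le(1-4\delta)\lambda_c(\Delta)$, so that $\delta<1/4$. Here $h(y)=\frac y{1+y}$ and $\hat y_d(1+\hat y_d)^d=\lambda$. Thus $d\,h(\hat y_d)\le1-\delta$ is equivalent to $\hat y_d\le\frac{1-\delta}{d-1+\delta}$, that is, to
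\[
\lambda\le\frac{(1-\delta)\,d^d}{(d-1+\delta)^{d+1}} .
\]
Recall that $\lambda_c$ is decreasing and $\lambda_c(3)=4$. For $d=1$ the right side exceeds $12$. For $2\le d<\Delta$, Bernoulli's inequality shows that it is
\[
(1-\delta)\Big(1+\frac\delta{d-1}\Big)^{-(d+1)}\lambda_c(d+1)\ge(1-\delta)(1-3\delta)\lambda_c(\Delta)\ge(1-4\delta)\lambda_c(\Delta).
\]
Hence $(0,1,\lambda)$ is up-to-$\Delta$ unique with gap $\delta$. \qed

\end{document}
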